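# ON THE CONDITIONING OF LOCAL VARIATIONAL PRINCIPLES THAT OMIT THE ADJOINT VARIABLE OF A CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the adjoint variable of a linear-quadratic elliptic control problem can be left out of a discretization without a loss of conditioning. We consider all schemes that consist of one locally assembled, symmetric positive definite system for the state and control in an $L^2$-stable basis. Suppose that the state is tracked in an open region where the control has an effect but does not act. We show that every such scheme with small stencil radius $r$ and small error $e$ has condition number at least $c\,r^{-2}e^{-1}$. The same holds for Stokes flow in a multiply connected plane domain, even if the control acts everywhere. We also bound from below the number of auxiliary unknowns needed to do better. For the first-order Poisson system on a convex polytope, with tracking on the whole domain, the best possible condition number is determined up to constants. If the control acts on a proper subdomain, it is $r^{-2}e^{-1}$ and is attained by least-squares penalization. Otherwise, it is $r^{-2}$ and is attained by an exact minimum principle.

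**Key words.** Optimal control, least-squares finite element methods, penalty methods, condition numbers, lower bounds

**AMS subject classifications.** 65N30, 65N22, 65F35, 49M41

## 1. Introduction.

Minimizing a tracking functional subject to a partial differential equation is a basic task in control and design. The unknowns are a state and a control. The optimality system contains a third field, the adjoint variable, which roughly doubles the size of the discrete problem. In the linear-quadratic case, one would like a convergent discretization that is

- *variational*, i.e., its matrix is symmetric and positive definite;
- *local*, i.e., each equation involves only nearby unknowns and nearby data;
- *adjoint-free*, i.e., all its unknowns approximate the state or the control; and
- *well conditioned*, i.e., its condition number is $O(h^{-2})$ on a mesh of size $h$.

Bochev and Gunzburger [4] compared seven methods for such problems. Their Method 1 applies a least-squares principle to the optimality system. In first-order form, it has every listed property but the third; see also [5, 12]. Their Methods 2, 3, 5, and 6 remove the multiplier by means of a penalty parameter $\epsilon$. These commit an error of order $\epsilon$, and their conditioning deteriorates both as $h\to0$ and as $\epsilon\to0$ [4, §7.2]. It is natural to ask whether an eighth method has all four properties or, failing that, exchanges conditioning for accuracy at a better rate than penalization.

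The known results do not decide this question. Differentiable penalties on the constraint residual are not exact except in trivial cases [2]. On the other hand, Fletcher's penalty function [10, 11] is smooth, exact, and free of multiplier unknowns, and partial minimization removes the ill conditioning of the quadratic penalty [1]. Both devices require a global solve in each evaluation, so that they are not local. Condition number estimates, such as the two-sided bounds of [9] and the bound $O(\epsilon^{-1}h^{-2})$ for penalized Stokes problems [14], concern prescribed variational formulations. The decay estimates of [8] apply to all positive definite band matrices and account for a factor $h^{-2}$, but they do not involve the accuracy. We know of no earlier lower bound that relates accuracy and conditioning over all local adjoint-free schemes.

In this paper, we prove such a bound. For variational, adjoint-free schemes with condition number $\kappa$, small stencil radius $r$, and small error $e$, it reads

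$$\kappa\, r^2 e\ \ge\ c. \tag{1.1}$$

It holds whenever two targets whose optimal solutions vanish can be spliced into a target whose optimal solution does not. We show that this happens if the control influences a tracked region in which it does not act, and also for plane Stokes flow around an obstacle. The scheme need not come from a weak formulation, and the polynomial degree plays no role. Thus, for these problems, the two sources of ill conditioning discussed in [4] are both unavoidable, and their effects multiply.

In §2, we define the control problem and the class of schemes. Spliced targets are constructed in §3. In §4, we prove (1.1), give weaker bounds for nonsymmetric and for dense matrices, and estimate the number of auxiliary unknowns needed to escape (1.1). In §5, we prove matching upper bounds for the Poisson equation. We close in §6 with a comparison of methods and a discussion of the scope of the results.

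## 2. The control problem and its local discretizations.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain, and let $U(x,\rho)$ denote the open ball with center $x$ and radius $\rho$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms. For matrices, $\|\cdot\|$ is the spectral norm.

The state space $\Phi$ is a Hilbert space continuously embedded in $L^2(\Omega)^l$. The state may include derived variables such as fluxes. The control space $\Theta$ is an $L^2$ space over a part of $\Omega$ or of $\partial\Omega$. As in [4], $\Lambda$ is a Hilbert space, $B_1:\Phi\to\Lambda^*$ is an isomorphism, and $B_2:\Theta\to\Lambda^*$ is bounded. Let $E\phi$ consist of selected components of $\phi$, multiplied by the indicator function of an observation region. Given a *target* $d$ and $\delta>0$, we consider the problem

$$\min_{(\phi,\theta)\in Z}\ \frac12\|E\phi-d\|^2+\frac\delta2\|\theta\|^2,\qquad Z=\{(\phi,\theta)\in\Phi\times\Theta:\ B_1\phi+B_2\theta=0\}. \tag{2.1}$$

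Taking the state equation to be homogeneous only strengthens our lower bounds. The unique solution $u(d)=(\phi,\theta)\in Z$ is characterized by

$$(E\phi,E\mu)+\delta(\theta,\nu)=(d,E\mu)\qquad\forall\,(\mu,\nu)\in Z. \tag{2.2}$$

Let $Y=\{E\mu:(\mu,\nu)\in Z\}$ be the space of attainable observations. We call $d$ *null* if $u(d)=0$. By (2.2), this is the case if and only if $d$ is orthogonal to $Y$.

DEFINITION 2.1. A *scheme of range $r$* consists of the following.

1. A finite index set $\mathcal P\cup\mathcal Q$ and nodes $x_i\in\overline\Omega$, not necessarily distinct. The disjoint sets $\mathcal P$ and $\mathcal Q$ index the *principal* and the *auxiliary* unknowns. We put $m=\#\mathcal Q$ and $|\mathbf v|_{\mathcal P}^2=\sum_{i\in\mathcal P}v_i^2$.
2. Functions $\psi_i\in L^2(\Omega)^l\times\Theta$, $i\in\mathcal P$, that vanish outside $U(x_i,r)$ and satisfy, for some $\beta\ge1$ and all $\mathbf v$,
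$$\beta^{-1}|\mathbf v|_{\mathcal P}\le\Big\|\sum_{i\in\mathcal P}v_i\psi_i\Big\|\le\beta|\mathbf v|_{\mathcal P}. \tag{2.3}$$
3. A load vector $\mathbf b(d)$ that is linear in $d\in C^\infty(\overline\Omega)$ and satisfies
$$b_i(d)=0\quad\text{if } d=0\text{ on }\Omega\cap U(x_i,r). \tag{2.4}$$
4. A real invertible matrix $\mathbb M$ that is independent of $d$ and satisfies
$$\mathbb M_{ij}=0\quad\text{if }|x_i-x_j|>r. \tag{2.5}$$

The scheme solves $\mathbb M\mathbf u=\mathbf b(d)$ and returns $u^h(d)=\sum_{i\in\mathcal P}u_i\psi_i$. Its condition number is $\kappa=\|\mathbb M\|\,\|\mathbb M^{-1}\|$. It is *variational* if $\mathbb M$ is symmetric and positive definite, and *adjoint-free* if $m=0$.

REMARK 2.1. Standard finite element bases on shape-regular meshes, normalized in $L^2$, satisfy (2.3) with $\beta$ independent of $h$. The definition admits nonconforming elements, quadrature, mesh-dependent weights, and loads that involve derivatives of $d$. Nothing is assumed about the meaning or the scaling of the auxiliary unknowns.

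## 3. Spliced targets.

DEFINITION 3.1. A target $d\in C^\infty(\overline\Omega)$ is *spliced* if $u(d)\ne0$ and there exist null targets $d_0,d_1\in C^\infty(\overline\Omega)$ and a function $s:\overline\Omega\to[0,1]$, with Lipschitz constant $L>0$, such that

$$d=d_0\ \text{ on }\{s<1\}\qquad\text{and}\qquad d=d_1\ \text{ on }\{s>0\}. \tag{3.1}$$

The set $\{0<s<1\}$ is called the *seam*.

Near each point, a spliced target agrees with a target for which the correct answer is zero. Our first construction uses the following assumption.

> **(U)** There exist an open set $G\subset\Omega$ and a scalar elliptic operator $\mathcal L$ with smooth real coefficients in $G$ such that the first component $y_1$ of every $y\in Y$ satisfies $\mathcal Ly_1=0$ in $G$. Moreover, $y_1\not\equiv0$ in $G$ for some $y\in Y$.

For example, let $G$ be an observed region in which no control acts, but in which some control produces a nonzero response. Then (U) holds for a scalar elliptic state equation with smooth coefficients. It also holds for the Stokes equations with velocity tracking, with $\mathcal L=\Delta^2$ and a suitable numbering of the components.

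PROPOSITION 3.1. *If* (U) *holds, then a spliced target exists.*

*Proof.* By elliptic regularity, $y_1$ is smooth in $G$ for all $y\in Y$. Hence there are $y^*\in Y$ and a ball $U(\xi,\rho/2)\subset G$ on which $y_1^*\ge1$. Let $f\in C_0^\infty(U(\xi,\rho/8))$ be nonnegative and nonzero. If $\rho$ is small enough, local solvability of elliptic operators [13, §13.3] provides a smooth $p$ with $\mathcal L^*p=f$ in $U(\xi,\rho/2)$. Let $\chi\in C_0^\infty(U(\xi,\rho/2))$ equal one on $U(\xi,\rho/4)$. We set

$$d=f,\qquad d_0=0,\qquad d_1=\mathcal L^*(\chi p),\qquad s(x)=\min\big\{1,\,(2-8|x-\xi|/\rho)_+\big\}, \tag{3.2}$$

where all components of the targets other than the first are zero. Then (3.1) holds with $L=8/\rho$. For all $y\in Y$, we have $(d_1,y)=(\chi p,\mathcal Ly_1)=0$, whereas $(d,y^*)\ge\int f>0$. □

The second construction is topological and needs no uncontrolled region.

PROPOSITION 3.2. *Let $\Omega\subset\mathbb R^2$ be a multiply connected Lipschitz domain. Let the state system be the Stokes equations with no-slip conditions, let the control be a body force on all of $\Omega$, and let the velocity be tracked on all of $\Omega$. Then a spliced target exists.*

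*Proof.* Place the origin inside a hole, at distance $a>0$ from $\overline\Omega$, and let $d=\nabla^\perp\log|x|$. Choose $\chi\in C_0^\infty(\mathbb R^2)$ equal to one near that hole, with $\nabla\chi$ compactly supported in $\Omega$. The velocity $v=\nabla^\perp\chi$ is produced by the control $-\Delta v$, and

$$(d,v)=\int_{\mathbb R^2}\nabla\log|x|\cdot\nabla\chi=-2\pi.$$

Thus, $u(d)\ne0$.

Let $s(x)=\min\{1,(\frac12+x^1/a)_+\}$, where $x^1$ is the first coordinate. Each of the compact sets $\overline\Omega\cap\{x^1\le a/2\}$ and $\overline\Omega\cap\{x^1\ge-a/2\}$ misses a closed ray from the origin. Near each of them, $d$ is therefore the gradient of a branch of the polar angle. Cutting off the two branches away from these sets and taking gradients gives smooth $d_0$ and $d_1$ that satisfy (3.1). They are null because the elements of $Y$ are solenoidal and vanish on $\partial\Omega$. □

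## 4. Lower bounds for the condition number.

### 4.1. Two matrix inequalities.

We write $[\mathbb G,\mathbb M]=\mathbb G\mathbb M-\mathbb M\mathbb G$. The first inequality is a well-known consequence of Bernstein's inequality.

LEMMA 4.1. *Let $\mathbb M$ be a real square matrix and let $\mathbb G=\operatorname{diag}(g_i)$ be real. If $|g_i-g_j|\le\tau$ whenever $\mathbb M_{ij}\ne0$, then $\|[\mathbb G,\mathbb M]\|\le\tau\|\mathbb M\|$.*

*Proof.* For real unit vectors $\mathbf v$ and $\mathbf w$, let $F(\alpha)=\sum_{i,j}v_i\mathbb M_{ij}w_j\exp(\mathrm i\alpha(g_i-g_j))$. This entire function has exponential type at most $\tau$ and is bounded by $\|\mathbb M\|$ on the real axis. Bernstein's inequality [3, Theorem 11.1.2] states that $\sup_{\mathbb R}|F'|\le\tau\sup_{\mathbb R}|F|$ for such functions. Finally, $|F'(0)|=|\mathbf v^T[\mathbb G,\mathbb M]\mathbf w|$. □

The commutator vanishes wherever $\mathbb M$ does, so that the lemma can be applied twice. If $\mathbb M$ is symmetric and positive definite, we put $|\mathbf v|_{\mathbb M}^2=\mathbf v^T\mathbb M\mathbf v$. Since $[\mathbb G,[\mathbb G,\mathbb M]]=\mathbb G^2\mathbb M-2\mathbb G\mathbb M\mathbb G+\mathbb M\mathbb G^2$, we then have

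$$|\mathbb G\mathbf v|_{\mathbb M}^2=-\tfrac12\,\mathbf v^T[\mathbb G,[\mathbb G,\mathbb M]]\,\mathbf v\qquad\text{whenever }\mathbb G\mathbb M\mathbf v=\mathbf 0. \tag{4.1}$$

This is a form of the IMS localization formula [7].

The second inequality is the main step. It shows that splicing two loads with small solutions gives a load with a small solution, unless $\kappa$ is large.

LEMMA 4.2. *Let $\mathbb M$ be invertible, with condition number $\kappa$. Let the numbers $t_i\in[0,1]$ and $0<\tau\le1/8$ and the vectors $\mathbf u$, $\mathbf u^0$, and $\mathbf u^1$ satisfy*

(a) *$|t_i-t_j|\le\tau$ if $\mathbb M_{ij}\ne0$;*

(b) *$t_i=t_j$ if $\mathbb M_{ij}\ne0$ and $i$ or $j$ belongs to $\mathcal Q$;*

(c) *$(\mathbb M\mathbf u)_i=(\mathbb M\mathbf u^0)_i$ if $t_i<1$, and $(\mathbb M\mathbf u)_i=(\mathbb M\mathbf u^1)_i$ if $t_i>0$.*

*Let $R=|\mathbf u^0|_{\mathcal P}+|\mathbf u^1|_{\mathcal P}$. Then*

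$$|\mathbf u|_{\mathcal P}\le(1+\kappa\tau)\,R. \tag{4.2}$$

*If $\mathbb M$ is symmetric and positive definite, then*

$$|\mathbf u|_{\mathcal P}\le\max\{2,\ 512\,\kappa\tau^2\}\,R. \tag{4.3}$$

*Proof.* We identify a function $g$ on $[0,1]$ with the matrix $\operatorname{diag}(g(t_i))$. By (b), all nonzero entries of $[g,\mathbb M]$ and $[g,[g,\mathbb M]]$ lie in the block $\mathcal P\times\mathcal P$.

Put $\mathbf y=\mathbf u-\mathbf u^0$ and $\mathbf z=\mathbf u^1-\mathbf u^0$, so that $|\mathbf z|_{\mathcal P}\le R$. By (c),

$$(\mathbb M\mathbf y)_i=0\ \text{ if }t_i<1,\qquad(\mathbb M\mathbf z)_i=0\ \text{ if }0<t_i<1,\qquad(\mathbb M\mathbf y)_i=(\mathbb M\mathbf z)_i\ \text{ if }t_i=1. \tag{4.4}$$

Hence $\mathbb M\mathbf y=\eta\mathbb M\mathbf z$ for every $\eta:[0,1]\to[0,1]$ with $\eta(0)=0$ and $\eta(1)=1$. The vector $\mathbf w=\mathbf y-\eta\mathbf z=\mathbf u-(1-\eta)\mathbf u^0-\eta\mathbf u^1$ then satisfies

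$$\mathbb M\mathbf w=[\eta,\mathbb M]\mathbf z\qquad\text{and}\qquad|\mathbf w|\ge|\mathbf u|_{\mathcal P}-R. \tag{4.5}$$

For $\eta(t)=t$, Lemma 4.1 gives $|\mathbf w|\le\kappa\tau|\mathbf z|_{\mathcal P}$. This proves (4.2).

Now let $\mathbb M$ be symmetric and positive definite. If $g(0)=g(1)=0$, then $g\mathbb M\mathbf y=g\mathbb M\mathbf z=\mathbf 0$ by (4.4). If $g$ also has Lipschitz constant at most $8$, then (4.1) and Lemma 4.1 yield

$$|g\mathbf v|_{\mathbb M}^2\le32\,\tau^2\|\mathbb M\|\,|\mathbf v|_{\mathcal P}^2\qquad\text{for }\mathbf v\in\{\mathbf y,\mathbf z\}. \tag{4.6}$$

Let $\eta$ be zero on $[0,\frac38]$, one on $[\frac58,1]$, and linear in between, and let $\zeta(t)=\min\{4t,1,4-4t\}$. If $[\eta,\mathbb M]_{ij}\ne0$, then $\eta(t_i)\ne\eta(t_j)$ and $|t_i-t_j|\le\frac18$, so that $t_i,t_j\in[\frac14,\frac34]$. It follows that $[\eta,\mathbb M]=\zeta[\eta,\mathbb M]\zeta$, and (4.5) gives

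$$|\mathbf w|_{\mathbb M}^2=(\eta\zeta\mathbf y-\eta^2\zeta\mathbf z)^T\,\mathbb M\,\zeta\mathbf z-(\zeta\mathbf y-\eta\zeta\mathbf z)^T\,\mathbb M\,\eta\zeta\mathbf z.$$

The functions $\zeta$, $\eta\zeta$, and $\eta^2\zeta$ vanish at $0$ and $1$. Their Lipschitz constants are at most $8$, since $\eta$ varies only where $\zeta=1$. The Cauchy–Schwarz inequality for $\mathbb M$ and (4.6) therefore imply

$$|\mathbf w|^2\le\|\mathbb M^{-1}\|\,|\mathbf w|_{\mathbb M}^2\le64\,\kappa\tau^2\big(|\mathbf y|_{\mathcal P}+|\mathbf z|_{\mathcal P}\big)R.$$

If $|\mathbf u|_{\mathcal P}>2R$, then $|\mathbf w|\ge\frac12|\mathbf u|_{\mathcal P}$ and $|\mathbf y|_{\mathcal P}+|\mathbf z|_{\mathcal P}\le2|\mathbf u|_{\mathcal P}$. Hence $|\mathbf u|_{\mathcal P}\le512\,\kappa\tau^2R$, which proves (4.3). □

### 4.2. Schemes with few auxiliary unknowns.

We have no information on the size of the auxiliary unknowns. We therefore modify $s$ so that it does not vary near their nodes.

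LEMMA 4.3. *Let $s:\overline\Omega\to[0,1]$ have Lipschitz constant $L$, and let $m_s$ be the number of $i\in\mathcal Q$ with $0<s(x_i)<1$. Assume that*

$$(m_s+4)\,Lr\le1/4. \tag{4.7}$$

*Then there is a function $t:\overline\Omega\to[0,1]$ with Lipschitz constant $2L$ such that, for all $x,x'\in\overline\Omega$ with $|x-x'|\le r$,*

(i) *$t(x)=t(x')$ if $x$ is an auxiliary node;*

(ii) *$t(x)>0$ implies $s(x')>0$, and $t(x)<1$ implies $s(x')<1$.*

*Proof.* Remove from $[0,1]$ all points within distance $Lr$ of $0$, of $1$, or of a value $s(x_i)$ with $i\in\mathcal Q$. The remaining set $S$ has measure $|S|\ge1-2(m_s+1)Lr\ge\frac12$. Put $t(x)=|S\cap[0,s(x)]|/|S|$. This function has Lipschitz constant $2L$, and (i) and (ii) follow from $|s(x)-s(x')|\le Lr$. □

THEOREM 4.1. *Let $d$ be a spliced target, with $d_0$, $d_1$, $s$, and $L$ as in Definition 3.1. Consider a scheme of range $r$ that satisfies* (4.7), *and assume that*

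$$e:=\max_{f\in\{d,d_0,d_1\}}\frac{\|u(f)-u^h(f)\|}{\|u(d)\|}\le\frac1{8\beta^2}.$$

*Then $\kappa\,r\,e\ge1/(8\beta^2L)$. If the scheme is variational, then*

$$\kappa\,r^2e\ \ge\ \frac1{2^{13}\beta^2L^2}. \tag{4.8}$$

*Proof.* Let $\mathbf u$, $\mathbf u^0$, and $\mathbf u^1$ be the solution vectors for $d$, $d_0$, and $d_1$. Take $t$ from Lemma 4.3 and put $t_i=t(x_i)$ and $\tau=2Lr$. By (4.7), $\tau\le\frac18$. Conditions (a) and (b) of Lemma 4.2 follow from (2.5), the Lipschitz bound, and (i). Condition (c) follows from (ii), (3.1), and (2.4).

Since $d_0$ and $d_1$ are null, (2.3) gives $R\le2\beta e\|u(d)\|$. It also gives $\beta|\mathbf u|_{\mathcal P}\ge(1-e)\|u(d)\|\ge\frac78\|u(d)\|$. Thus, (4.2) and (4.3) respectively imply

$$\tfrac78\le2\beta^2e\,(1+2\kappa Lr)\qquad\text{and}\qquad\tfrac78\le2\beta^2e\,\max\{2,\ 2^{11}\kappa L^2r^2\}.$$

Both assertions follow because $2\beta^2e\le\frac14$. □

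REMARK 4.1. Only auxiliary nodes in the seam are counted in (4.7). A scheme may discretize the adjoint variable everywhere except in the spherical shell determined by (3.2), and it is still subject to (4.8).

REMARK 4.2. The conclusion is not confined to special targets. Consider a sequence of adjoint-free variational schemes with $r\to0$ and $\beta$ bounded. The smooth targets $f$ for which $(1+\kappa r^2)\|u(f)-u^h(f)\|\to0$ form a linear space. If a spliced target exists, this space is a proper subspace.

The reduced matrix of Method 5 of [4] is in general dense. Locality of the load alone still gives a bound, which holds in other norms as well.

PROPOSITION 4.1. *Let $d$ be spliced, let $m=0$ and $Lr\le1/16$, and drop the requirement* (2.5). *Let $\|\cdot\|_X$ be a norm on the span of the $\psi_i$, and let $\kappa_X$ be the condition number of $\mathbb M$ as a map from this normed space to its dual. Assume that $\operatorname{diag}(t(x_i))$ has norm at most $C_L$ on this space for every $t:\overline\Omega\to[0,1]$ with Lipschitz constant $2L$. Then*

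$$\|u^h(d)\|_X\le(1+C_L\kappa_X)\big(\|u^h(d_0)\|_X+\|u^h(d_1)\|_X\big).$$

*Proof.* Take $t$ from Lemma 4.3 and let $\mathbb T=\operatorname{diag}(t(x_i))$. The derivation of (4.4) did not use (2.5). Hence $\mathbf u=\mathbf u^0+\mathbb M^{-1}\mathbb T\mathbb M(\mathbf u^1-\mathbf u^0)$. Since $\mathbb T$ is symmetric, its norm on the dual space is also at most $C_L$. □

For Lagrange elements in $H^1$ and Raviart–Thomas elements in $H(\mathrm{div})$ on shape-regular meshes, $C_L$ is independent of $h$. To see this, write $t(x_i)$ on each element $K$ as a constant plus $O(Lh_K)$ and use an inverse inequality. Consequently, if a spliced target exists, no adjoint-free method on these spaces whose load has range $O(h)$ is both convergent and uniformly norm-equivalent in the natural norm.

### 4.3. The number of auxiliary unknowns.

Theorem 4.1 allows for about $1/r$ auxiliary unknowns in arbitrary positions. By splicing on many small seams at once, we can allow for up to about $r^{-n}$.

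THEOREM 4.2. *Let* (U) *hold with a homogeneous operator $\mathcal L$ with constant coefficients, such as $\Delta$ or $\Delta^2$. For a variational scheme, let*

$$e=\sup\big\{\|u(d)-u^h(d)\|:\ d\in C^\infty(\overline\Omega),\ |d|\le1\big\}.$$

*There is a constant $c>0$, depending only on the control problem and on $\beta$, such that the conditions $r\le c$, $e\le c$, and $m\le c\,r^{-n}$ imply*

$$\kappa\,r^2e\,(1+mr)^{2/(n-1)}\ \ge\ c. \tag{4.9}$$

*Proof.* Fix $y^*\in Y$ and a cube in $G$, of side $\ell$, on which $y_1^*\ge1$. Take $f$ and $\chi$ as in the proof of Proposition 3.1, with $\xi=0$ and $\rho=1$. Let $p$ be the convolution of $f$ with a real fundamental solution of $\mathcal L^*$, and put $f_1=\mathcal L^*(\chi p)$. We scale $f$ so that $|f|\le1$ and $|f_1|\le1$.

Let $k$ be the least positive integer with $k^{n-1}\ge128\,mr/\ell$. Then

$$k\le C(1+mr)^{1/(n-1)}\qquad\text{and}\qquad kr\le r+(128\,mr^n/\ell)^{1/(n-1)}. \tag{4.10}$$

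If $c$ is small enough, it follows that $\rho:=\ell/k\ge256\,r$. Divide the cube into $k^n$ open cells of side $\rho$. At least half of them contain at most $2m/k^n\le\rho/(64r)$ auxiliary nodes. Let $\Xi$ be the set of centers of these cells, and define the targets with first components

$$d(x)=\sum_{\xi\in\Xi}f\Big(\frac{x-\xi}\rho\Big),\qquad d_0=0,\qquad d_1(x)=\sum_{\xi\in\Xi}f_1\Big(\frac{x-\xi}\rho\Big)$$

and all other components zero. The summands have disjoint supports, so that $|d|\le1$ and $|d_1|\le1$. By homogeneity, $d_1\in\mathcal L^*C_0^\infty(G)$, so that $d_1$ is null. Moreover, $(d,y^*)\ge\frac12\ell^n\int f$. Testing (2.2) with the pair that produces $y^*$ gives $\|u(d)\|\ge c_1$, where $c_1>0$ does not depend on the scheme.

For $\xi\in\Xi$, let $s_\xi$ be the function in (3.2). It has $L=8/\rho$ and $m_{s_\xi}+4\le\rho/(32r)$, so that (4.7) holds. Let $t_\xi$ be given by Lemma 4.3, and put $t=\max_\xi t_\xi$. Conditions (a) and (b) of Lemma 4.2 hold with $t_i=t(x_i)$ and $\tau=16r/\rho\le\frac1{16}$.

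If $t(x_i)>0$, then $\Omega\cap U(x_i,r)$ lies in some $U(\xi,\rho/4)$, where $d=d_1$. If $t(x_i)<1$, then $U(x_i,r)$ misses every $U(\xi,\rho/8)$, so that $d=0$ there. Thus, (c) holds as well. Now (4.3) and (2.3) give

$$c_1-e\le\beta^2e\,\max\big\{2,\ 512\,\kappa\,(16rk/\ell)^2\big\}.$$

For small $e$, this bounds $\kappa r^2k^2e$ from below by a positive constant, and (4.9) follows from (4.10). □

COROLLARY 4.1. *In the setting of Theorem 4.2, consider variational schemes with $\beta$ bounded, $r=O(h)$, $\kappa=O(h^{-2})$, and $e=O(h^\alpha)$, where $0<\alpha\le2$. Then, for some $c>0$ and all small $h$,*

$$m\ge c\,h^{-1-\alpha(n-1)/2}.$$

*Proof.* We may take $r$ to be a fixed multiple of $h$. Either $m>cr^{-n}$, or (4.9) gives $1+mr\ge c'h^{-\alpha(n-1)/2}$. Each alternative implies the assertion. □

In particular, second-order accuracy with $\kappa=O(h^{-2})$ requires $m\ge ch^{-n}$. Up to a constant, this is the size of a full adjoint field.

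## 5. Methods that attain the lower bounds.

Let $\Omega$ be a convex polygon or polyhedron. We consider the problem

$$\min\ \frac12\|\phi-d\|^2+\frac\delta2\|\theta\|^2\qquad\text{subject to}\qquad Bu:=(\nabla\cdot\sigma+\theta,\ \sigma-\nabla\phi)=0 \tag{5.1}$$

for $u=(\phi,\sigma,\theta)\in X=H_0^1(\Omega)\times H(\mathrm{div};\Omega)\times L^2(\omega)$. The state is now the pair $(\phi,\sigma)$, and $\theta$ is extended by zero outside $\omega$.

We use shape-regular, quasi-uniform simplicial meshes with maximal element diameter $h\to0$. The control region $\omega\ne\emptyset$ is fixed and is the interior of a union of closed elements of each mesh. Constants may depend on $\Omega$, $\omega$, $\delta$, and the mesh regularity.

The identity $\|\nabla\phi\|^2=-(\sigma-\nabla\phi,\nabla\phi)-(\nabla\cdot\sigma,\phi)$ and the Poincaré inequality $\|\phi\|\le C_P\|\nabla\phi\|$ give

$$\|u\|_X\le C\big(\|Bu\|+\|\theta\|\big)\qquad\forall\,u\in X. \tag{5.2}$$

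### 5.1. Penalization by the least-squares functional.

For $u=(\phi,\sigma,\theta)$ and $w=(\mu,\varrho,\nu)$, let

$$\mathcal A_\epsilon(u,w)=(\phi,\mu)+\delta(\theta,\nu)+\epsilon^{-1}(Bu,Bw).$$

By (5.2), this form is coercive on $X$, uniformly for $0<\epsilon\le1$. Let $X^h=V^h\times\Sigma^h\times\Theta^h\subset X$ consist of continuous piecewise linear functions, lowest-order Raviart–Thomas fields, and piecewise constants. Method 3 of [4] determines $u_\epsilon^h\in X^h$ from

$$\mathcal A_\epsilon(u_\epsilon^h,w)=(d,\mu)\qquad\forall\,w\in X^h. \tag{5.3}$$

We take the vertices and the barycenters of facets and elements as nodes. Then (5.3) is an adjoint-free variational scheme of range $h$.

The estimate [4, (5.37)] gives an error of order $\epsilon+h/\epsilon$. We improve it by duality; see [16] for a similar argument in elasticity.

PROPOSITION 5.1. *For $0<\epsilon\le1$, the scheme* (5.3) *satisfies*

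$$\|u(d)-u_\epsilon^h\|_X\le C\Big(\epsilon+\frac{h^2}\epsilon\Big)\|d\|\qquad\text{and}\qquad\kappa\le C\epsilon^{-1}h^{-2}.$$

*Proof.* The bound on $\kappa$ follows from coercivity, an inverse inequality, and (2.3).

For $f\in L^2(\Omega)$ and $g\in\Theta^h$, put $F=\|f\|+\|g\|$ and let $v=(\phi,\sigma,\theta)\in X$ solve

$$\mathcal A_\epsilon(v,w)=(f,\mu)+(g,\nu)\qquad\forall\,w\in X. \tag{5.4}$$

Then $\|v\|_X\le CF$. Let $(p,q)=\epsilon^{-1}Bv$. Testing with $w=(0,\varrho,0)$ shows that $p\in H_0^1(\Omega)$ and $q=\nabla p$. The remaining test functions and the definition of $(p,q)$ give

$$-\Delta p=\phi-f,\qquad\delta\theta+p=g\ \text{ in }\omega,\qquad\sigma=\nabla(\phi+\epsilon p),\qquad\nabla\cdot\sigma+\theta=\epsilon p.$$

Elliptic regularity on convex domains, applied to $p$ and then to $\phi+\epsilon p$, yields $\|p\|_{H^2}+\|\phi\|_{H^2}+\|\sigma\|_{H^1}\le CF$.

Let $P_h$ be the $L^2$ projection onto piecewise constants. Let $v_I\in X^h$ consist of the nodal interpolant of $\phi$, the Raviart–Thomas interpolant of $\sigma$, and $P_h\theta$. The first component of $B(v-v_I)$ equals $\epsilon(p-P_hp)$, and $\theta-P_h\theta=-\delta^{-1}(p-P_hp)$ in $\omega$. The standard interpolation estimates thus give

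$$\|\theta-P_h\theta\|\le ChF\qquad\text{and}\qquad\mathcal A_\epsilon(v-v_I,v-v_I)\le C\epsilon^{-1}h^2F^2. \tag{5.5}$$

Let $u_\epsilon$ solve (5.4) with $f=d$ and $g=0$. Let $z=u_\epsilon-u_\epsilon^h$, and let $z_\theta$ be its control component. By the best approximation property and (5.5), $\mathcal A_\epsilon(z,z)\le C\epsilon^{-1}h^2\|d\|^2$. Together with the first estimate in (5.5), this gives

$$\|Bz\|+\|z_\theta-P_hz_\theta\|\le Ch\|d\|.$$

Now let $v$ solve (5.4) with $f=0$ and $g=P_hz_\theta$. By Galerkin orthogonality and (5.5),

$$\|P_hz_\theta\|^2=\mathcal A_\epsilon(v-v_I,z)\le C\epsilon^{-1}h^2\|P_hz_\theta\|\,\|d\|.$$

Hence $\|z\|_X\le C(h+h^2/\epsilon)\|d\|$ by (5.2). It remains to add the penalty error, which satisfies $\|u(d)-u_\epsilon\|_X\le C\epsilon\|d\|$ by [4, Theorem 5.1], and to note that $2h\le\epsilon+h^2/\epsilon$. □

### 5.2. An exact principle for control on the whole domain.

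Let $\omega=\Omega$. The usual optimality condition for (5.1) states that the optimal control belongs to $H_0^1(\Omega)$ and satisfies

$$\delta(\nabla\theta,\nabla\nu)=(d-\phi,\nu)\qquad\forall\,\nu\in H_0^1(\Omega). \tag{5.6}$$

Thus, the control is a multiple of the scalar adjoint variable. A first-order least-squares method would still introduce an adjoint flux. We avoid this by adapting the partial Legendre transform that Cherkaev and Gibiansky [6] introduced for lossy media; see also [15].

Fix $\gamma\ge8C_P^2$. On $X_1=H_0^1(\Omega)\times H(\mathrm{div};\Omega)\times H_0^1(\Omega)$, define

$$|||u|||^2=\delta\|\nabla\theta\|^2+\|\sigma\|^2+\|\sigma-\nabla\phi\|^2+\gamma\|\nabla\cdot\sigma+\theta\|^2$$

and

$$\mathcal F(u;d)=\tfrac12|||u|||^2+(\phi,\nabla\cdot\sigma+\theta)-(d,\theta). \tag{5.7}$$

The norm $|||\cdot|||$ is equivalent to the natural norm of $X_1$.

PROPOSITION 5.2. *Let $\omega=\Omega$. Then $u(d)$ is the unique minimizer of* (5.7) *over $X_1$. The minimizer $u^h$ over any closed subspace $X_1^h\subset X_1$ satisfies, for every $\delta>0$,*

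$$|||u(d)-u^h|||\le\sqrt3\,\inf_{w\in X_1^h}|||u(d)-w|||. \tag{5.8}$$

*The choice $X_1^h=V^h\times\Sigma^h\times V^h$ gives an adjoint-free variational scheme of range $h$ with $\|u(d)-u^h\|\le Ch\|d\|$ and $\kappa\le Ch^{-2}$.*

*Proof.* Let $S=\|\sigma\|^2+\|\sigma-\nabla\phi\|^2$. Then $\|\phi\|\le C_P\sqrt{2S}$, so that

$$2|(\phi,\nabla\cdot\sigma+\theta)|\le\tfrac12S+4C_P^2\|\nabla\cdot\sigma+\theta\|^2\le\tfrac12|||u|||^2.$$

Hence $\frac12|||u|||^2\le2\mathcal F(u;0)\le\frac32|||u|||^2$. At $u=u(d)$, we have $Bu=0$, and the derivative of $\mathcal F$ in the direction $(\mu,\varrho,\nu)$ reduces to

$$\big[\delta(\nabla\theta,\nabla\nu)+(\phi-d,\nu)\big]+\big[(\sigma,\varrho)+(\phi,\nabla\cdot\varrho)\big].$$

The first bracket vanishes by (5.6), and the second because $\sigma=\nabla\phi$. Thus, $u(d)$ is the minimizer, and (5.8) is Céa's lemma for symmetric forms.

By convexity of $\Omega$, the norms of $\phi$ and $\theta$ in $H^2$, and of $\sigma$ and $\nabla\cdot\sigma=-\theta$ in $H^1$, are at most $C\|d\|$. Interpolation gives the error estimate. Norm equivalence and an inverse inequality give the bound on $\kappa$. □

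### 5.3. The best possible condition number.

Fix $\beta$ so large that the normalized finite element bases of §§5.1 and 5.2 satisfy (2.3). Consider all adjoint-free variational schemes for (5.1) that have range $r$, satisfy (2.3) with this $\beta$, and achieve $\|u(d)-u^h(d)\|\le e\|d\|$ for all smooth $d$. Let $\kappa_*(r,e)$ be the infimum of their condition numbers.

THEOREM 5.1. *Under the assumptions of this section, there are constants $c,C>0$ such that, for all $0<r\le c$ and $0<e\le c$,*

$$\frac c{r^2e}\le\kappa_*(r,e)\le\frac C{r^2e}\quad\text{if }\omega\ne\Omega,\qquad\qquad\frac c{r^2}\le\kappa_*(r,e)\le\frac C{r^2}\quad\text{if }\omega=\Omega.$$

*The upper bounds are achieved on every mesh of the family with $h\le\min\{r,ce\}$.*

*Proof.* We begin with the upper bounds. Use (5.3), with $\epsilon$ a small fixed multiple of $e$, if $\omega\ne\Omega$, and use (5.7) otherwise. For $h\le ce$, Propositions 5.1 and 5.2 give the required accuracy. The spectrum of $\mathbb M$ lies in an interval $[\lambda,K\lambda]$ with $\lambda>0$ and $K>1$, where $K\le Ce^{-1}h^{-2}$ and $K\le Ch^{-2}$, respectively.

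To pass from range $h$ to range $r$, we use Chebyshev preconditioning. Let $k=\lfloor r/h\rfloor$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$T=T_k\Big(\frac{K+1}{K-1}\Big)\ge1+\frac{2k^2}{K-1},\qquad q(z)=1-\frac1T\,T_k\Big(\frac{K+1-2z/\lambda}{K-1}\Big).$$

Then $q(z)=z\,\widetilde q(z)$, where $\widetilde q$ has degree $k-1$. The system $q(\mathbb M)\mathbf u=\widetilde q(\mathbb M)\mathbf b(d)$ has the same solution as before and has range $kh\le r$. Its matrix is symmetric, with spectrum in $[1-1/T,1+1/T]$. Its condition number is therefore at most $1+K/k^2\le1+4Kh^2/r^2$, which proves the upper bounds.

Next, let $\omega\ne\Omega$. Every attainable $\phi$ is harmonic in the nonempty open set $\Omega\setminus\overline\omega$, and the control $\theta=1$ produces $\phi>0$. Thus, (U) holds. The lower bound follows from Proposition 3.1 and Theorem 4.1.

Finally, let $\omega=\Omega$. Choose a ball $U$ with $\overline U\subset\Omega$, a complex number $\alpha$ with $\delta\alpha^4=-1$, and $d\in C_0^\infty(U)$ with $\int d\,\exp(\alpha x^1)\ne0$. By (5.6), $d=\phi+\delta\Delta^2\phi$, so that the integral would vanish if $\phi$ had compact support in $\Omega$. Hence, for some $a>0$, $u(d)$ does not vanish on $W=\{x\in\Omega:\operatorname{dist}(x,U)>3a\}$.

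Let $r<a$ and $\mathbb G=\operatorname{diag}(g_i)$, where $g_i=\min\{1,(\operatorname{dist}(x_i,U)/a-1)_+\}$. Then $\mathbb G\mathbb M\mathbf u=\mathbb G\mathbf b(d)=\mathbf 0$, and $\sum_i g_iu_i\psi_i=u^h(d)$ on $W$. By (4.1), Lemma 4.1, and (2.3),

$$\|u^h(d)\|_{L^2(W)}^2\le\tfrac12\beta^4\kappa\,(r/a)^2\,\|u^h(d)\|^2.$$

For small $e$, the left-hand side is bounded below by a positive constant and $\|u^h(d)\|$ is bounded above. Thus, $\kappa\ge cr^{-2}$. □

## 6. Concluding discussion.

### 6.1. Comparison of the methods.

Table 1 summarizes the situation for problem (5.1) and schemes of range $O(h)$. The column for Method 1 records known properties of its first-order form [4, 5, 12].

TABLE 1. *Local variational methods for problem* (5.1).

| | Method 1 of [4] | Method 3 of [4], $\epsilon=h$ | Principle (5.7) |
|---|:-:|:-:|:-:|
| allows $\omega\ne\Omega$ | √ | √ | × |
| adjoint-free | × | √ | √ |
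| no penalty error | √ | × | √ |
| condition number | $O(h^{-2})$ | $O(h^{-3})$ | $O(h^{-2})$ |

For $\omega\ne\Omega$, Theorem 4.1 excludes a convergent scheme with all four properties listed in §1. Method 3 with $\epsilon=h$ is first-order accurate, and no adjoint-free variational scheme of that accuracy and range has condition number $o(h^{-3})$. More generally, accuracy $O(h^p)$ for all smooth targets forces $\kappa\ge ch^{-2-p}$. For $\omega=\Omega$, the principle (5.7) has all four properties.

### 6.2. Scope and practical issues.

Our lower bounds concern one linear system in a stable basis. They do not bound the cost of solving that system with a nonlocal preconditioner, nor the effective condition numbers studied in [14]. The iterated penalty method of [4, §7.2] also lies outside Definition 2.1, because it solves several systems and passes a multiplier-like vector from one to the next. When a spliced target exists, a method that improves on (1.1) must give up one of our hypotheses, for example by using auxiliary unknowns, nonlocal operations, several solves, or a matrix that is not symmetric positive definite.

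We have proved sharpness only for adjoint-free variational schemes for problem (5.1). We do not know whether the exponent $2/(n-1)$ in (4.9) is optimal. The constructions of §3 also leave two cases open: the Poisson problem with observation confined to the control region, and the fully controlled Stokes problem on a simply connected domain.
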